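# Efficiency of Sieve MLEs in Semiparametric Copula Models: A Short Proof and a Missing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fan and Tsyrennikov (2006) state that, in a model with a parametric copula and nonparametric margins, plug-in sieve maximum likelihood estimators (MLEs) of smooth functionals are root-$n$ normal and semiparametrically efficient. We give a short proof under their six assumptions together with regularity and feasibility conditions that their argument leaves implicit. Normality follows from one first order condition and the polarization identity. Efficiency follows from Fatou's lemma and the textbook characterization of efficient estimators. The proof allows a slower convergence rate. It also shows that, given the other hypotheses, feasibility can be replaced by a score condition that is necessary and sufficient for the conclusion. Some such condition is needed: we give a cosine sieve example that satisfies all the other hypotheses and in which the plug-in MLE is not root-$n$ consistent.

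KEY WORDS: Multivariate copula; Score equation; Sieve maximum likelihood; Semiparametric efficiency

## 1 Introduction

Consider independent copies $Z_1,\dots,Z_n$ of $Z=(X_1,\dots,X_m)'$, whose density $h_o=h_{\alpha_o}$ belongs to the family

$$
h_\alpha(x)=c(F_1(x_1),\dots,F_m(x_m);\theta)\prod_{j=1}^m f_j(x_j),\qquad \alpha=(\theta,f_1,\dots,f_m). \tag{1}
$$

Here $c(\cdot\,;\theta)$ is a parametric copula density, and $f_j$ is an unknown density with cdf $F_j$. The two-step estimator of $\theta_o$ studied by Genest, et al. (1995) is efficient for the bivariate Gaussian copula (Klaassen and Wellner, 1997), but not in general (Genest and Werker, 2002). Chen, Fan and Tsyrennikov (2006), henceforth CFT, maximize the joint likelihood over a sieve. Their Theorem 1 states that the resulting estimator $\rho(\hat\alpha_n)$ of a smooth functional $\rho(\alpha_o)$ is root-$n$ normal and efficient.

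Their proof follows Shen (1997), as does that of Chen, et al. (2009) for Markov models. It introduces an auxiliary step size, perturbs $\hat\alpha_n$ in two opposite directions, and compares second order expansions of the log-likelihood at the three points. For efficiency, CFT refer to Theorem 4 of Shen (1997).

The simpler approach through a score equation is well established; see van der Vaart (1998, Chapter 25) and Ding and Nan (2011). The closest version to ours is in van der Laan, et al. (2025, Section 4.2), who use the first order condition on a linear sieve to identify the plug-in estimator with an oracle one-step estimator. Lee, et al. (2025) give another route, for sieves containing laws contiguous to the truth. These results have their own hypotheses. To use a score equation under CFT's hypotheses, two things must be supplied. One is a bound on a mixed second derivative of the expected log-likelihood, where CFT only bound a quadratic form on a shrinking ball. The other is differentiability in quadratic mean, which CFT do not assume.

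In this paper, we obtain the first by polarization and the second by Fatou's lemma. The proof then needs no step size, no comparison of likelihood values, and no theorem about sieves. The tools are classical; the contribution is to show that they suffice under these hypotheses.

CFT's argument relies on conditions that are absent from their statement, and we list them. Most are routine (Condition R). The substantive one is that the perturbed estimator stays in the sieve (Condition F). Under CFT's assumptions and Conditions R and F we prove their full conclusion, with a weaker rate requirement. Without Condition F we determine exactly when the conclusion holds, and we show that it can fail. Thus the theorem is false if the six printed assumptions are read as its only hypotheses.

Section 2 defines the estimator, and Section 3 states the theorem. Section 4 treats square root sieves without Condition F. Appendix A contains the proofs of the positive results. Appendix B gives the counterexample, which those proofs do not use.

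## 2 The Sieve ML Estimator

Let $\Lambda^{r}(\mathcal X_j)$ be the Hölder space of order $r$ on the support $\mathcal X_j$ of $X_j$. Put

$$
\mathcal F_j=\Big\{g^2: g\in\Lambda^{r_j}(\mathcal X_j),\ \int g^2=1\Big\},\qquad \mathcal A=\Theta\times\prod_{j=1}^m\mathcal F_j .
$$

Let $\mathcal A_n=\Theta\times\prod_j\mathcal F_{nj}\subset\mathcal A$ be a sieve. Theorem 1 does not depend on its form. The leading example is the square root sieve

$$
\mathcal F_{nj}=\Big\{g^2:g\in G_{nj},\ \int g^2=1\Big\}, \tag{2}
$$

where $G_{nj}$ is a finite dimensional linear space, for instance of splines or cosine polynomials.

Write $P_n$ for the sample average, $E_o$ for the expectation over a fresh copy of $Z$, and $\mu_n=P_n-E_o$. With $\ell_\alpha=\log h_\alpha$, the sieve MLE $\hat\alpha_n=(\hat\theta_n,\hat f_{n1},\dots,\hat f_{nm})$ maximizes $P_n\ell_\alpha$ over $\mathcal A_n$. The letter $C$ denotes a finite constant that may change from line to line.

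## 3 Asymptotic Normality and Efficiency of Smooth Functionals

### 3.1 Assumptions and the Efficiency Criterion

Assumptions 1–6 are those of CFT and keep their numbering.

**Assumption 1.** (1) $\Theta\subset\mathbb R^{d_\theta}$ is compact and has $\theta_o$ in its interior; (2) $\sqrt{f_{oj}}\in\Lambda^{r_j}(\mathcal X_j)$ with $r_j>1/2$ for each $j$; (3) $E_o\ell_\alpha$ is maximized over $\mathcal A$ only at $\alpha_o$.

**Assumption 2.** $L=\log c$ has second order partial derivatives in $(u,\theta)$ near $\alpha_o$.

Subscripts $\theta$ and $j$ on $L$ denote derivatives in $\theta$ and $u_j$, evaluated at $(F_1(X_1),\dots,F_m(X_m);\theta)$. For a direction $v=(v_\theta,v_1,\dots,v_m)$, put $\bar v_j=\int^{X_j}v_j(x)\,dx$. The first derivative of $\ell_\alpha$ is

$$
\dot\ell_\alpha[v]=L_\theta'v_\theta+\sum_j\big(L_j\bar v_j+v_j/f_j\big), \tag{3}
$$

and the second is the symmetric bilinear form with

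$$
\ddot\ell_\alpha[v,v]=v_\theta'L_{\theta\theta}v_\theta+2\sum_j v_\theta'L_{\theta j}\bar v_j+\sum_{j,k}L_{jk}\bar v_j\bar v_k-\sum_j(v_j/f_j)^2. \tag{4}
$$

At $\alpha_o$ we write $\dot\ell_o$ and $\ddot\ell_o$. The Fisher inner product is $\langle v,w\rangle=E_o(\dot\ell_o[v]\dot\ell_o[w])$, with norm $\|\cdot\|$. Let $\mathbf V$ be the span of the elements of $\mathcal A-\{\alpha_o\}$ of finite norm, and let $\overline{\mathbf V}$ be its completion. The isometry $v\mapsto\dot\ell_o[v]$ extends to $\overline{\mathbf V}$.

**Assumption 3.** (1) For $v\in\mathbf V$, the map $t\mapsto\rho(\alpha_o+tv)$ is continuously differentiable for small $t\ge0$, and its derivative $\dot\rho[v]$ at zero is a bounded linear functional of $v$; (2) for some $\omega>0$ and all $v\in\mathbf V$ of small norm,

$$
|\rho(\alpha_o+v)-\rho(\alpha_o)-\dot\rho[v]|\le C\|v\|^\omega .
$$

Let $v^*\in\overline{\mathbf V}$ be the Riesz representer, so that $\dot\rho[v]=\langle v^*,v\rangle$ and $\|\dot\rho\|=\|v^*\|$. Put $s^*=\dot\ell_o[v^*]$.

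**Assumption 4.** (1) $\|\hat\alpha_n-\alpha_o\|=O_P(\delta_n)$, where $\delta_n\downarrow0$ and $\delta_n^\omega=o(n^{-1/2})$; (2) some nonrandom $v_n\in\mathcal A_n-\{\alpha_o\}$, written $\Pi_nv^*$ by CFT, satisfies $\delta_n\|v_n-v^*\|=o(n^{-1/2})$.

Assumptions 5 and 6 are stated in Appendix A. The former is a Hölder condition on $E_o\ddot\ell_\alpha$, involving exponents $\epsilon_1,\epsilon_2>0$ with $\epsilon=2\epsilon_1+\epsilon_2<1$. The latter is stochastic equicontinuity of $\dot\ell_\alpha[v_n]$.

Let $\mathbf V_+$ be the convex cone of those $v\in\mathbf V$ for which $f_{oj}+tv_j\ge0$ for all $j$ and small $t>0$. It contains the elements of $\mathcal A-\{\alpha_o\}$ of finite norm, so it spans $\mathbf V$. Each $v\in\mathbf V_+$ gives a submodel $h_t=h_{\alpha_o+tv}$ of (1).

An estimator $T_n$ is *regular* if, under $\alpha_o+v/\sqrt n$, the sequence $\sqrt n\{T_n-\rho(\alpha_o+v/\sqrt n)\}$ has the same limit law for every $v\in\mathbf V_+$. We use the following form of the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

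*Suppose the submodels are differentiable in quadratic mean, that is,*

$$
\int\Big(\frac{\sqrt{h_t}-\sqrt{h_o}}{t}-\frac12 s\sqrt{h_o}\Big)^2\to0\qquad(t\downarrow0), \tag{5}
$$

*with scores $s$ that form a convex cone. Suppose $\rho$ has derivative $E_o(s^*s)$ along each submodel, with $s^*$ in the closed span of the scores. Then the limit law of any regular estimator is $\mathcal N(0,E_os^{*2})$ convolved with a probability measure. Moreover, $T_n$ is efficient, meaning regular with limit law $\mathcal N(0,E_os^{*2})$, if and only if*

$$
T_n-\rho(\alpha_o)=P_ns^*+o_P(n^{-1/2}). \tag{6}
$$

### 3.2 Asymptotic Normality and Efficiency of $\rho(\hat\alpha_n)$

Put $N_n(M)=\{\alpha\in\mathcal A_n:\|\alpha-\alpha_o\|\le M\delta_n\}$. A *local segment* is a line segment from $\alpha_o$ to a point of $N_n(M)$. Statements about local segments are meant for each fixed $M$ and all large $n$, with constants that may depend on $M$.

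**Condition R.**

1. Along local segments, and along $\alpha_o+tv$ for $v\in\mathbf V_+$ and small $t\ge0$, $\ell_\alpha$ is twice differentiable and differentiation up to second order commutes with $E_o$. Also $E_o\dot\ell_o[v]=0$ and $E_o\ddot\ell_o[v,w]=-\langle v,w\rangle$ on $\mathbf V$.
2. The bounds of Assumption 5 hold for $\tilde\alpha$ on local segments.
3. $|\hat\theta_n-\theta_o|=O_P(\delta_n^{1-\epsilon_1})$.
4. $\|v_n-v^*\|\to0$.

**Condition F.** With probability tending to one, $\hat\alpha_n+tv_n\in\mathcal A_n$ for all $t$ in some neighborhood of zero.

**Theorem 1.** *Let Assumptions 1–6 and Condition R hold, and put $S_n=P_n\dot\ell_{\hat\alpha_n}[v_n]$. Then*

$$
\rho(\hat\alpha_n)-\rho(\alpha_o)=P_ns^*-S_n+o_P(n^{-1/2}). \tag{7}
$$

*(i) Under Condition F, $\sqrt n\{\rho(\hat\alpha_n)-\rho(\alpha_o)\}\Rightarrow\mathcal N(0,\|\dot\rho\|^2)$ and $\rho(\hat\alpha_n)$ is semiparametrically efficient.*

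*(ii) With or without Condition F, the conclusion of (i) holds if and only if $S_n=o_P(n^{-1/2})$.*

*These statements remain true if the rate $\delta_n^{3-\epsilon}=o(n^{-1})$ in Assumption 5 is weakened to*

$$
\delta_n^{2-\epsilon}=o(n^{-1/2}). \tag{8}
$$

**Discussion of assumptions.** Part (i) is CFT's Theorem 1 with its implicit conditions written out. They enter CFT's proof, whose steps are labeled (A1.1)–(A1.3), as follows.

- R(1) is the usual likelihood regularity. It justifies the Taylor expansion in (A1.2) and identifies the quadratic term with the Fisher norm.
- R(2) is used in (A1.2), where Assumption 5 is applied at an intermediate point at distance $O(\delta_n)$ from $\alpha_o$.
- R(3) gives the terms involving $v_\theta$ in (A1.2) the order $\delta_n^{3-\epsilon}$. It is automatic if $|v_\theta|\le C\|v\|$, that is, if the efficient information for $\theta$ is nonsingular.
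- R(4) is invoked for (A1.1). It follows from Assumption 4(2) whenever $\liminf\sqrt n\,\delta_n>0$.
- Condition F underlies the opening likelihood inequality. It is used again in (A1.3), where points between $\hat\alpha_n$ and its perturbations are treated as members of $\mathcal A_n$.

By (ii), once the other hypotheses are granted, Theorem 1 covers every case in which the conclusion is true.

**Remark 1:** For small $\epsilon$, (8) moves the required rate from about $n^{-1/3}$ to the familiar threshold of about $n^{-1/4}$. If $\delta_n=n^{-r/(2r+1)}$, Assumption 5 needs $r>1/(1-\epsilon)$, while (8) needs half as much smoothness.

## 4 Square Root Sieves without Condition F

The sieve (2) is curved, so a straight line through $\hat\alpha_n$ may leave it at once. Assumption 4(2) does not make up for this.

**Proposition 1.** *There is an example with the independence copula, positive analytic margins on $[0,1]$, a linear functional, and a cosine sieve (2) of logarithmically growing dimension, in which Assumptions 1–6 and Condition R hold but $\sqrt n\,|\rho(\hat\alpha_n)-\rho(\alpha_o)|\to\infty$ in probability.*

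The remedy is to impose Assumptions 4(2) and 6 on a direction tangent to the sieve. Write $\hat f_{nj}=\hat g_j^2$ with $\hat g_j\in G_{nj}$. For $\tau\in\mathbb R^{d_\theta}$ and $\psi_{nj}\in G_{nj}$, let

$$
\hat v_n=(\tau,\hat v_{n1},\dots,\hat v_{nm}),\qquad \hat v_{nj}=2\hat g_j\psi_{nj}-2\hat g_j^2\int\hat g_j\psi_{nj}.
$$

**Proposition 2.** *For the sieve (2), let Assumptions 1–3, 4(1), 5 and Condition R(1)–(3) hold; the rate (8) suffices. Suppose $\hat v_n\in\mathbf V$ and*

$$
(\delta_n+n^{-1/2})\|\hat v_n-v^*\|=o_P(n^{-1/2}),\qquad \mu_n\big(\dot\ell_{\hat\alpha_n}[\hat v_n]-s^*\big)=o_P(n^{-1/2}). \tag{9}
$$

*Then the conclusion of Theorem 1(i) holds.*

**Remark 2:** The natural $\psi_{nj}$ approximates $v_j^*/(2\sqrt{f_{oj}})$. Assumption 4(2) instead asks that a square from the sieve approximate $f_{oj}+v_j^*$, and Proposition 1 exploits the difference. A related issue of tangent approximation for neural networks is discussed by Yan, et al. (2025).

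## Appendix A. Mathematical Proofs

For a quantity depending on the parameter, let $\Delta$ denote its value at $\tilde\alpha$ minus its value at $\alpha_o$.

**Assumption 5.** There are $\epsilon_1,\epsilon_2>0$ with $\epsilon=2\epsilon_1+\epsilon_2<1$ and $\delta_n^{3-\epsilon}=o(n^{-1})$ such that, for all $\tilde\alpha\in N_n(1)$, all $v\in\mathbf V$ with $\|v\|\le\delta_n$, and all $j,k$:

1. $|E_o\Delta L_{\theta\theta}|\le C\|\tilde\alpha-\alpha_o\|^{1-\epsilon_2}$;
2. $|E_o(\bar v_j\,\Delta L_{\theta j})|\le C\|v\|^{1-\epsilon_1}\|\tilde\alpha-\alpha_o\|^{1-\epsilon_2}$;
3. $|E_o(\bar v_j\bar v_k\,\Delta L_{jk})|\le C\|v\|^{2(1-\epsilon_1)}\|\tilde\alpha-\alpha_o\|^{1-\epsilon_2}$;
4. $|E_o\{v_j^2\,\Delta(f_j^{-2})\}|\le C\|v\|^{2(1-\epsilon_1)}\|\tilde\alpha-\alpha_o\|^{1-\epsilon_2}$.

**Assumption 6.** For each $M$ and $j$, the following are $o_P(n^{-1/2})$ in absolute value, uniformly over $\tilde\alpha\in N_n(M)$:

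1. $\mu_n(\Delta L_\theta)$;
2. $\mu_n(\bar v_{nj}\,\Delta L_j)$;
3. $\mu_n\{v_{nj}\,\Delta(f_j^{-1})\}$.

**Proof. (Theorem 1):** Since $\epsilon<1$, we have $\delta_n^{4-2\epsilon}\le\delta_n^{3-\epsilon}$ for large $n$. So the rate in Assumption 5 implies (8), and we use only (8).

*The expansion.* Put $d=\hat\alpha_n-\alpha_o$ and split

$$
S_n=\mu_n\dot\ell_{\hat\alpha_n}[v_n]+E_o\dot\ell_{\hat\alpha_n}[v_n].
$$

The $\theta$-component of $v_n$ is bounded because $\Theta$ is compact. By (3) and Assumption 6 we may therefore replace $\hat\alpha_n$ by $\alpha_o$ in the first term. By R(4) and Chebyshev's inequality we may then replace $v_n$ by $v^*$. As $E_os^*=0$, this gives

$$
\mu_n\dot\ell_{\hat\alpha_n}[v_n]=P_ns^*+o_P(n^{-1/2}). \tag{10}
$$

For the second term, apply the mean value theorem to $t\mapsto E_o\dot\ell_{\alpha_o+td}[v_n]$, which vanishes at zero. By R(1), for some $\tilde\alpha$ between $\alpha_o$ and $\hat\alpha_n$,

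$$
E_o\dot\ell_{\hat\alpha_n}[v_n]=-\langle d,v_n\rangle+B[d,v_n],\qquad B=E_o(\ddot\ell_{\tilde\alpha}-\ddot\ell_o). \tag{11}
$$

The vectors $w_\pm=d\pm\delta_nv_n$ have norm $O_P(\delta_n)$ and, by R(3), $\theta$-component $O_P(\delta_n^{1-\epsilon_1})$. For large $M$, with probability as close to one as desired, R(2) lets us apply Assumption 5 to $\tilde\alpha$ and $w_\pm/M$. Its four bounds match the four terms of (4) and give $B[w_\pm,w_\pm]=O_P(\delta_n^{3-\epsilon})$. By polarization,

$$
B[d,v_n]=\frac{B[w_+,w_+]-B[w_-,w_-]}{4\delta_n}=O_P(\delta_n^{2-\epsilon})=o_P(n^{-1/2}). \tag{12}
$$

Finally, the Cauchy–Schwarz inequality and Assumptions 3 and 4 give

$$
\langle d,v_n\rangle=\langle d,v^*\rangle+o_P(n^{-1/2})=\rho(\hat\alpha_n)-\rho(\alpha_o)+o_P(n^{-1/2}). \tag{13}
$$

Together, (10)–(13) prove (7). Under Condition F, with probability tending to one, $t\mapsto P_n\ell_{\hat\alpha_n+tv_n}$ has a local maximum at zero, so $S_n=0$. Normality follows from the central limit theorem.

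*Efficiency.* Fix $v\in\mathbf V_+$. Put $s=\dot\ell_o[v]$ and $y_t=\sqrt{h_t/h_o}$, so that $(y_t-1)/t\to s/2$ almost everywhere on $\{h_o>0\}$. Since $h_t$ and $h_o$ integrate to one,

$$
E_o(\ell_{\alpha_o}-\ell_{\alpha_o+tv})=\int(\sqrt{h_t}-\sqrt{h_o})^2+2E_o(y_t-1-\log y_t).
$$

Divide by $t^2$ and let $t\downarrow0$. The left side tends to $\|v\|^2/2$ by R(1). The last term has a nonnegative integrand, so by Fatou's lemma its lower limit is at least $\|v\|^2/4$. With $\xi_t=(\sqrt{h_t}-\sqrt{h_o})/t$ and $\xi=s\sqrt{h_o}/2$, we obtain

$$
\limsup\int\xi_t^2\le\|v\|^2/4=\int\xi^2 .
$$

We finish with Riesz's classical argument, as in van der Vaart (1998, Proposition 2.29 and Lemma 7.6). Fatou's lemma on $\{h_o>0\}$ gives $\liminf\int(\xi_t+\xi)^2\ge4\int\xi^2$. Hence

$$
\int(\xi_t-\xi)^2=2\int\xi_t^2+2\int\xi^2-\int(\xi_t+\xi)^2\to0,
$$

which is (5).

By Assumption 3, the derivative of $\rho$ along this submodel is $E_o(s^*s)$. Since $\mathbf V_+$ spans $\mathbf V$, the function $s^*$ lies in the closed span of the scores. Thus $\rho(\hat\alpha_n)$ is efficient if and only if it satisfies (6). By (7), this is equivalent to $S_n=o_P(n^{-1/2})$. This proves (ii) and completes (i). □

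**Proof. (Proposition 2):** By R(3), $\hat\theta_n$ is interior to $\Theta$ with probability tending to one. The curve with components

$$
\hat\theta_n+t\tau\qquad\text{and}\qquad(\hat g_j+t\psi_{nj})^2\Big/\int(\hat g_j+t\psi_{nj})^2
$$

then lies in $\mathcal A_n$ for small $|t|$ and has velocity $\hat v_n$ at zero. Hence $P_n\dot\ell_{\hat\alpha_n}[\hat v_n]=0$.

The second part of (9) is (10) for $\hat v_n$. The first part gives $\|\hat v_n\|=O_P(1)$ and $\delta_n\|\hat v_n-v^*\|=o_P(n^{-1/2})$. Together with the fixed $\theta$-component, this is all that (11)–(13) require of the direction. So $\rho(\hat\alpha_n)$ satisfies (6), and the efficiency argument is unchanged. □

## Appendix B. A Counterexample without Condition F

**Proof. (Proposition 1):** Take $m=2$, $r_1=r_2=1$ and $c\equiv1$, so that $\theta$ is absent. (CFT treat this copula in their Remark 2.) Both margins have density $f_o=g_o^2$ on $[0,1]$, where

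$$
g_o(x)=\kappa\,\frac{1-2q\cos\pi x+q^2}{1-2p\cos\pi x+p^2},\qquad p=2^{-8},\quad q=2^{-1},
$$

and $\kappa>0$ makes $\int g_o^2=1$. Let $G_{nj}=G$ be the span of $\cos k\pi x$ for $0\le k\le K$, and set

$$
K=\Big\lfloor\frac{\log_2n}{20}\Big\rfloor,\qquad \delta_n=n^{-2/5}\asymp p^K,\qquad \rho(\alpha)=\sum_{j=1}^2\int\frac{f_j}{f_o}.
$$

Here $\|v\|^2=\sum_j\int v_j^2/f_o$, which is equivalent to the squared $L_2$ norm, and $v_j^*=1-f_o$. The uniform density belongs to the sieve, so we may take $v_n=v^*$. Assumptions 1–3 (with $\omega=2$) and 4(2) hold, as does R(4). Everything involving $L$ or $\theta$ is trivial. The likelihood separates, so we treat one margin at a time.

*Preliminaries.* Recall the Poisson series

$$
\frac{1-p^2}{1-2p\cos\pi x+p^2}=1+2\sum_{k\ge1}p^k\cos k\pi x .
$$

Together with its analogue for $q$, it shows that the coefficients of $g_o$ and $1/g_o$ on $\sqrt2\cos k\pi x$, $k\ge1$, are $ap^k$ and $bq^k$ for nonzero constants $a$ and $b$.

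Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant. Write $x\lesssim y$ when $x\le CK^Cy$ for large $n$. Cosine polynomials $\varphi$ of degree at most $2K$ satisfy

$$
\|\varphi\|_{\rm Lip}\lesssim\|\varphi\|_2. \tag{14}
$$

For every Lipschitz $\varphi$, integration by parts gives

$$
|\mu_n\varphi|\le\eta_n\|\varphi\|_{\rm Lip}, \tag{15}
$$

where $\eta_n=O_P(n^{-1/2})$ is the Kolmogorov distance between the empirical and true cdfs.

Let $g_K$ be the projection of $g_o$ on $G$, rescaled to unit $L_2$ norm. Then $\|g_K-g_o\|_\infty=O(\delta_n)$ and $\|g_K-g_o\|_{\rm Lip}\lesssim\delta_n$. In particular, $g_K$ is bounded away from zero for large $n$.

*Assumption 4(1).* Let $\hat g^2$ be the sieve MLE, and put

$$
u=|\hat g|-g_K=\frac{\hat g^2-g_K^2}{|\hat g|+g_K}.
$$

Applying (14) to $\hat g$ and to the numerator gives $\|u\|_{\rm Lip}\lesssim\|u\|_2$. Since $\int ug_K=-\|u\|_2^2/2$, maximality and (15) yield

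$$
0\le P_n\log\frac{|\hat g|}{g_K}\le P_n\frac{u}{g_K}\le-\tfrac12\|u\|_2^2+C(\delta_n+K^C\eta_n)\|u\|_2 .
$$

Thus $\|u\|_2=O_P(\delta_n)$ and $\|u\|_{\rm Lip}=o_P(1)$. With probability tending to one $\hat g$ has no zero, and we take it to be positive. Then $e=\hat g-g_o$ satisfies

$$
\|e\|_2=O_P(\delta_n),\qquad\|e\|_{\rm Lip}=o_P(1). \tag{16}
$$

This gives Assumption 4(1), since $\delta_n^2=o(n^{-1/2})$.

*Assumptions 5 and 6, and R(1)–(2).* Let $f=g^2$ be a sieve density with $\|f-f_o\|_2=O(\delta_n)$. Applying (14) to $f-g_K^2$ gives $\|f-f_o\|_{\rm Lip}\lesssim\delta_n$. With (15), this proves Assumption 6(3). It also shows that densities on local segments are bounded above and away from zero. Directions in $\mathbf V$ are bounded and integrate to zero, so R(1) follows.

We may again take $g>0$. Then

$$
\|f-f_o\|_2\ge(\min g_o)\|g-g_o\|_2\ge(\min g_o)|a|p^{K+1}.
$$

Hence $\|f-f_o\|_\infty\lesssim\|f-f_o\|_2$, and by homogeneity the same holds for every $\tilde f$ between $f_o$ and $f$. On local segments, the left side of Assumption 5(4) is therefore at most

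$$
C\|v\|^2\|\tilde f-f_o\|_\infty\lesssim\|v\|^2\|\tilde\alpha-\alpha_o\|.
$$

Take $\epsilon_1=\epsilon_2=1/10$. Since $K^C\delta_n^{1/10}\to0$ and $\delta_n^{3-\epsilon}=n^{-1.08}$, Assumption 5 and R(2) hold.

*The bias.* Let $\psi$ be the projection of $1/g_o$ on $G$, so that $\|\psi\|_{\rm Lip}=O(1)$. The first order condition along $(\hat g+t\psi)^2/\int(\hat g+t\psi)^2$ is $P_n(\psi/\hat g)=\int\psi\hat g$. Substituting $g_o^2/\hat g=\hat g-2e+e^2/\hat g$ and using (15) and (16), we find

$$
2\int\psi e=\mu_n(\psi/\hat g)+\int\psi e^2/\hat g=O_P(n^{-1/2}).
$$

Since $1/g_o-\psi$ is orthogonal to $\hat g$, it follows that

$$
\int\frac{\hat g^2-f_o}{f_o}=2\int\frac e{g_o}+O_P(\delta_n^2)=-2\int g_o\Big(\frac1{g_o}-\psi\Big)+O_P(n^{-1/2}).
$$

Adding the two margins and using Parseval's identity gives

$$
\rho(\hat\alpha_n)-\rho(\alpha_o)=-4ab\sum_{k>K}(pq)^k+O_P(n^{-1/2}).
$$

The sum has exact order $2^{-9K}\asymp n^{-9/20}$. Hence $\sqrt n\,|\rho(\hat\alpha_n)-\rho(\alpha_o)|\to\infty$ in probability. □
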